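# How Many Bits of Prediction Does Strategyproof Two-Facility Location Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented mechanisms for two-facility location on the line receive long predictions, such as the location of every agent. Since a prediction serves only to select a strategyproof mechanism, we ask how few mechanisms suffice so that, on every profile, one of them has low social cost. The logarithm of this number is the length of the shortest useful prediction. For deterministic mechanisms with $n$ agents, we prove that every fixed consistency $C>1$ takes $\Theta(\log\log n)$ bits. The lower bound assumes neither anonymity nor any worst-case guarantee. For randomized mechanisms, the dependence on $n$ disappears: consistency $1+\varepsilon$ for all population sizes takes $\Theta(\log(1/\varepsilon))$ bits. All mechanisms remain exactly strategyproof under incorrect predictions.

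## 1 Introduction

A planner asks $n$ agents for their locations on the line and opens two facilities. Each agent wants a nearby facility and may lie to obtain one. The planner wants to minimize the total distance without using payments.

**Mechanism Design for Two-Facility Location.** For $n\ge5$, the best approximation ratio of a deterministic strategyproof mechanism is $n-2$ (Procaccia & Tennenholtz, 2013; Fotakis & Tzamos, 2014). The randomized Proportional mechanism has ratio 4 (Lu et al., 2010). Ma & Peng (2026) reduced this to $11/3$ and proved a lower bound of $(1+\sqrt2)/2$. Jia (2026) and Chan et al. (2026) reached about 3.519.

**Learning-Augmented Mechanism Design.** Xu & Lu (2022) introduced predictions to this problem. The closest work to ours is Anonymous (2026), which compares a predicted profile with a predicted facility pair. Given a full profile, its deterministic mechanisms attain consistency about $n/4$, which is optimal under finite robustness. Its randomized mechanisms attain consistency $1+\varepsilon$ and robustness $O(\varepsilon^{-2})$.

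These two constructions extract very different amounts of information. The randomized one uses the predicted clusters and ranks of the agents. The deterministic one evaluates six candidates on the prediction and then keeps only a dictator and a direction, about $\log n$ bits. This suggests leaving the format of the prediction to the designer. *How short can a prediction be while still yielding a nearly optimal outcome? Must its length grow with the population?*

The reports already determine an optimal solution, so any need for a prediction is caused by incentives alone.

### 1.1 Our Contributions

- **Deterministic mechanisms.** Every fixed consistency $C>1$ takes $\Theta(\log\log n)$ bits (Theorem 1). The lower bound must handle mechanisms of unbounded ratio, to which the characterization of Fotakis & Tzamos (2014) does not apply. If finite robustness is required, even consistency $0.99n$ takes $\log n-O(1)$ bits (Theorem 2).
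- **Randomized mechanisms.** For every $n$, a prediction of $O(\log(1/\varepsilon))$ bits gives consistency $1+\varepsilon$ (Theorem 3). This order is optimal (Theorem 4).

The upper bounds in Theorems 1 and 3 concern consistency and do not give finite robustness. Under an incorrect prediction, their cost is at most three times the optimal one-facility cost.

**Organization.** Section 2 defines the model. Sections 3 and 4 treat deterministic and randomized mechanisms, and Section 5 lists open questions. Appendices A and B contain the longer proofs.

### 1.2 Additional Related Work

Counting prediction bits follows the advice complexity of online algorithms. Our consistency and robustness are the trusted and untrusted ratios of Angelopoulos et al. (2020). We know of no earlier advice bounds for strategyproof facility location. The percentile mechanisms of Sui et al. (2013) readily give consistency 1 with $\log n$ bits, and our deterministic upper bound simply rounds their ranks.

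Our lower bounds use colocated deviations and option sets, as do Lu et al. (2010) and Fotakis & Tzamos (2014). Our randomized construction borrows two ideas. One is to repair a nearly truthful rule by mixing it with a rule that penalizes lies (Nissim et al., 2012). The other is to choose among a few shifts of a nested grid (Chan, 1998).

## 2 Preliminaries

For a profile $x\in\mathbb R^n$ and a facility pair $Y$, let
$$d(z,Y)=\min_{w\in Y}|z-w|,\qquad \mathrm{SC}(Y;x)=\sum_i d(x_i,Y),\qquad \mathrm{OPT}(x)=\min_Y\mathrm{SC}(Y;x).$$
The facilities may coincide. For random $Y$, both $d$ and $\mathrm{SC}$ denote expectations. A mechanism $M$ is *strategyproof* if $d(x_i,M(x))\le d(x_i,M(x_i',x_{-i}))$ for all $x,i,x_i'$.

The *median* of $s$ reports is the $\lceil s/2\rceil$-th smallest. For each profile, fix an optimal partition into two nonempty consecutive *clusters*, each served at its median. Every agent is then weakly closer to her own cluster's median. Logarithms have base 2.

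**Definition 1 (Portfolio).** A *portfolio* is a finite set $\mathcal M$ of strategyproof mechanisms for $n$ agents. A prediction names one member and has length $\log|\mathcal M|$. The portfolio has *consistency* $C$ if, on every $x$, some member costs at most $C\cdot\mathrm{OPT}(x)$. It has *robustness* $R$ if, on every $x$, every member costs at most $R\cdot\mathrm{OPT}(x)$.

**Lemma 1 (Colocated Deviations; Lu et al., 2010).** *Let $M$ be strategyproof. If $x'$ differs from $x$ only for agents located at $v$ in $x$, then $d(v,M(x))\le d(v,M(x'))$.*

*Proof.* Apply strategyproofness to these agents in turn. □

For deterministic $M$, fix the reports outside a nonempty group $G$. The *option set* of $G$ consists of all points that receive a facility under some reports of $G$. By Lemma 1, if all of $G$ is at $v$, then an option nearest to $v$ receives a facility. In particular, the option set is closed.

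**Lemma 2 (Approximate Medians).** *Let $S,S'$ be sets of agents, one containing the other. Suppose $|S|=s$ and their sizes differ by $e<s$. A facility at the median of $S'$ serves $S$ within a factor $\frac{s+e}{s-e}$ of its optimal one-facility cost.*

*Proof.* At least $(s-e)/2$ members of $S$ lie weakly on each side of the facility. Thus almost every point $t$ splits $S$ into at least $(s-e)/2$ agents on the facility's side and at most $(s+e)/2$ on the far side. The cost is the integral over $t$ of the far count, and the optimum is the integral of the smaller count. □

## 3 Tight Bounds for Deterministic Mechanisms

**Theorem 1.** *For $0<\varepsilon\le1$, some deterministic portfolio of size $O(\varepsilon^{-1}\log n)$ has consistency $1+\varepsilon$. Conversely, if a deterministic portfolio of size $K$ has consistency $C$, then*
$$n<(2000CK)^{12K^2}.$$
*For every fixed $C>1$, the optimal prediction length therefore lies between $(\frac12-o(1))\log\log n$ and $\log\log n+O(1)$.*

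**Theorem 2.** *For $n\ge5$, a deterministic portfolio of size $K$ with finite robustness has consistency at least $n-K-1$. Some such portfolio of size $3n+1$ has consistency at most $n/4$.*

### 3.1 Upper Bound

Let $Q_t$ open facilities at the medians of the $t$ largest and the $n-t$ smallest reports. It is strategyproof because a misreport moves every order statistic weakly away from the liar.

**Lemma 3.** *Let $1\le s_1\le s_2$ and $0<\varepsilon\le1$. There are $O(\varepsilon^{-1}\log(2s_2/s_1))$ mechanisms $Q_t$ such that one has ratio at most $1+2\varepsilon$ whenever the smaller cluster has size in $[s_1,s_2]$.*

*Proof.* For cluster size $s$, choose $j$ with $(1+\varepsilon)^j\le s<(1+\varepsilon)^{j+1}$ and put $t=\lceil(1+\varepsilon)^j\rceil$. Use $Q_t$ or $Q_{n-t}$, according to the side of the smaller cluster. Apply Lemma 2 to both clusters with $e=s-t$. □

Taking $[s_1,s_2]=[1,n]$ and halving $\varepsilon$ proves the upper bound in Theorem 1.

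### 3.2 Lower Bound

Fix an integer $\Lambda\in(1000CK,2000CK]$ and put $Z=\Lambda^{2K+3}$. An *extension* of a profile moves at most $2Z$ agents from 0 into $[0,Z]$.

**Lemma 4.** *Consider at most $K$ deterministic strategyproof mechanisms. Take a nonnegative profile with sum at most 1 and at least $2Z$ agents at 0. On some extension, either one of the mechanisms has no facility in $[-1,1]$, or all of them cost more than $C\cdot\mathrm{OPT}$.*

The proof, in Appendix A, introduces successively smaller and more distant clusters. A mechanism that follows one cluster accurately while ignoring its outliers cannot serve any later cluster.

*Proof of the lower bound in Theorem 1.* Suppose $n\ge\Lambda^{12K^2}$, and start with everyone at 0. In phase $i=0,1,\dots$, apply Lemma 4 to the remaining mechanisms, using $u_i=\Lambda^{(4K+7)i}$ as the unit of length. The sum of the reports becomes at most $(1+2Z^2)u_i\le u_{i+1}$. If some mechanism has no facility in $[-u_i,u_i]$, discard it and continue. Stop otherwise, or when no mechanism remains.

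There are at most $K$ phases. The final profile has $\mathrm{OPT}\le u_K$ and at least $n/2$ agents at 0. Every remaining mechanism costs more than $C\cdot\mathrm{OPT}$. Agents have only moved away from 0, so by Lemma 1 every discarded mechanism still has no facility in $[-1,1]$. It costs at least $n/2>Cu_K$. This contradicts consistency. □

*Proof of Theorem 2.* We use two known facts about deterministic strategyproof mechanisms with finite ratio and $n\ge5$. Such a mechanism either always opens the two extreme reports or always opens the report of a fixed dictator (Fotakis & Tzamos, 2014). In the latter case, a distinct second facility never lies strictly between the extreme reports (Anonymous, 2026, Lemma 2).

We may assume $K\le n-3$. Put $K$ agents, including all dictators, at 0, one agent at 2, and the rest at 1. The optimum is 1, while every member of the portfolio costs at least $n-K-1$.

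For the upper bound, the construction in Anonymous (2026, Theorem 1) has finite robustness and consistency at most $n/4$. It selects among three mechanisms per dictator and the two-extremes mechanism. □

## 4 Randomized Mechanisms

### 4.1 Predictions of Constant Length

**Theorem 3.** *For every $0<\varepsilon\le1$ and every $n$, there is a portfolio of size $O(\varepsilon^{-17})$ with consistency $1+\varepsilon$.*

Let $N$ be an integer exceeding a sufficiently large absolute constant. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Lemma 3 handles a smaller cluster of size below $N^{19}$ or above $n/N^4$. In between, one facility can go to the global median. The other must find a cluster of unknown size at an unknown distance. The prediction specifies its distance scale, its position and a cost threshold, each only modulo a fixed period. The reports must resolve the remaining ambiguity truthfully.

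**The Prediction.** Put $B=N^{20}+1$. The prediction consists of
$$y_0\in\{1.01^j\}_{j\ge0}\cap[1,B),\qquad o\in\tfrac1N\mathbb Z\cap[0,N^{13}),\qquad \tau_0\in\{(1+N^{-2})^j\}_{j\ge0}\cap[1,N^4).$$
There are $O(N^{17})$ possibilities. The *scales* are the numbers $y_0B^j$ and the *thresholds* are the numbers $\tau_0N^{4j}$, for $j\in\mathbb Z$.

Scale $y$ has the grid $L_y=y(o+N^{13}\mathbb Z)$. Since $(B-1)o\in N^{13}\mathbb Z$, the grids are nested: $L_{By}\subset L_y$. A *frame* is a pair $(q,y)$ with $q\in L_y\setminus L_{By}$. It represents the hypothesis that the large cluster is near $q-y$ and the small one is near $q$.

**Evaluating a Frame.** Let $m$ be the median report. The *supporters* of $(q,y)$ are the agents reporting more than $q-0.6y$. Let $k$ be their number, and disregard the frame if $k=0$. Its *candidate* $z$ is the $\min\{\lceil k/2\rceil,\lceil n/4\rceil\}$-th smallest supporter report, projected onto $[q,q+3y/N]$. Define
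$$\Phi(c)=\sum_{\ell\text{ not a supporter}}\min\{|x_\ell-c|,\,y/10\},$$
and let $\tau$ be the largest threshold satisfying
$$\tau\le\min\Big\{\min_c\Phi(c)+\frac{ky}{10},\ \frac{ny}{N^2}\Big\}.\tag{1}$$
The frame is *eligible* if the following conditions hold.

- **(E1)** $q-1.2y\le m<z$ and $\tau\ge N^{18}y$.
- **(E2)** No interval $[q-2t,q-t]$ with $0<t\le0.45y$ contains more than $n/2$ reports.
- **(E3)** Some $c\in[q-1.1y,q-0.9y]$ satisfies $\Phi(c)\le(1-N^{-2})\tau$ and has distance more than $100\Phi(c)/n$ from $L_{y'}$ for every scale $y'\ge N^2\tau/n$.

Intuitively, (1) and (E3) select the scale whose supporters carry the accumulated cost across a threshold.

Distant reports can veto a frame. Put $\nu(t)=|\{\ell:|x_\ell-q|>t\}|$ and
$$R_1=N^{12},\quad R_2=N^{19},\quad \kappa_1=\frac{\tau}{N^4y},\quad \kappa_2=\frac{\tau}{N^{18}y},$$
$$v_j=\frac1{R_jy}\int_{R_jy}^\infty\min\Big\{\frac{\nu(t)}{\kappa_j},1\Big\}\,dt,\qquad p=1-v_1-v_2.$$
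An eligible frame is *active* if $p>0$.

**Lemma 5.** *On every profile, at most one frame is active.*

Recall that Proportional opens a facility at a uniformly random agent, the *anchor*. It opens the other at an agent drawn in proportion to her distance from the anchor. It has ratio at most 4 and is strategyproof conditional on each anchor (Lu et al., 2010).

**Definition 2 (Frame Mechanism).** With probability $1/N$, run Proportional. Otherwise run the *median branch*: if a frame is active, return $\{m,z\}$ with probability $p$, and in all remaining cases return $\{m,m\}$.

**Proposition 1.** *The frame mechanism is strategyproof for every prediction.*

An agent who benefits from a candidate cannot make its frame eligible by lying. She can only weaken her veto, and Proportional penalizes this by more than she gains.

**Proposition 2.** *If the right cluster has size $s\in[N^{19},n/N^4]$, then for some prediction the frame mechanism costs at most $(1+O(1/N))\mathrm{OPT}$.*

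Appendix B proves these three statements.

*Proof of Theorem 3.* Take all frame mechanisms and their mirror images. Add the $O(N\log N)$ mechanisms of Lemma 3, with accuracy $1/N$, for cluster sizes below $N^{19}$ and above $n/N^4$. This portfolio has size $O(N^{17})$ and consistency $1+O(1/N)$. Choose $N=\Theta(1/\varepsilon)$. □

By Lemma 2, every $Q_t$ costs at most three times the one-facility optimum. So does every frame mechanism, because its median branch always opens $m$. This is the guarantee for incorrect predictions stated in Section 1.1.

### 4.2 A Matching Lower Bound

**Theorem 4.** *For $K\ge1$ and $n=4020K+2$, every portfolio with consistency below $1+1/(2\cdot10^7K^3)$ has more than $K$ members. Hence consistency $1+\varepsilon$ for all $n$ requires $\frac13\log(1/\varepsilon)-O(1)$ bits.*

*Proof.* Put $L=1000K$. Profile $X_0$ has three parts.

- The left block has one agent at each $-L+i$ for integers $|i|\le3K$, and $L$ extra agents at each end.
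- The middle has two agents at each $4j-2$, for $1\le j\le2K$.
- The right block has one agent at each $L+5i$ for $|i|\le3K$. It has $L$ extra agents at its left end and $L+4K$ at its right end.

Let $w=-L+3K$. For $0\le t\le K$, obtain $X_t$ by moving $2t$ extra agents from $w$ to the rightmost location.

Consider the partition of $X_t$ that joins the first $j$ middle pairs to the left block. Both parts have odd size, and their medians are $-L+j-t$ and $L+5(j+t)$. Replacing $j$ by $j+1$ changes the cost by
$$4(4j+2)-(2j+1-2t)-5(2j+1+2t)=4j+2-8t.$$
Thus $j=2t$ is best, by a margin of at least 2. Its cost is at most
$$2007K\cdot6K+2013K\cdot30K+4K\cdot1015K<8\cdot10^4K^2.$$
Any nearest-facility partition not of this form, with ties broken leftward, joins $w$ and $L-15K$. It costs at least $998K\cdot1982K$. So the optimal left facility is $-L+t$, at distance $3K-t$ from $w$.

Let a pair $Y$ cost $\mathrm{OPT}(X_t)+E$. If $E<2$, it induces the optimal partition. The left part has odd size, so its facility is within $E$ of $-L+t$. If $E\ge2$, then both $3K-t$ and $d(w,Y)\le(\mathrm{OPT}+E)/(998K)$ are at most $100KE$. In both cases,
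$$|d(w,Y)-(3K-t)|\le100KE.$$
Taking expectations, a mechanism that meets the consistency bound on $X_t$ satisfies $|d(w,M(X_t))-(3K-t)|<\frac12$. By Lemma 1, $d(w,M(X_t))$ is nondecreasing in $t$. Each mechanism therefore meets the bound on at most one of the $K+1$ profiles. □

## 5 Conclusion

Nearly optimal strategyproof two-facility location needs predictions of growing length when mechanisms are deterministic, and of constant length when they are randomized. The main remaining question is whether constant-length predictions can also give robustness independent of $n$ at consistency $1+\varepsilon$. The leading constants in both length bounds, and the case of three or more facilities, also remain open.

## A Deterministic Mechanisms: Proof of Lemma 4

Suppose the lemma fails. Then on every extension, every mechanism has a facility in $[-1,1]$, and some mechanism has ratio at most $C$.

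Choose disjoint groups $H_1,\dots,H_{K+1}$ at 0, of sizes $h_j=\Lambda^{2K+4-j}$. Their total size is below $2Z$. Put $y_j=\Lambda^{2j}$. Round $j$ selects a mechanism and permanently places $H_j$ at a point of $[y_j,1.1y_j]$. We show that no mechanism is selected twice, which is impossible in $K+1$ rounds.

In round $j$, write $H=H_j$, $h=h_j$, $y=y_j$ and $G=\bigcup_{i>j}H_i$. Then $|G|\le2h/\Lambda$.

**Step 1: Selecting a Mechanism.** For each of the $K+1$ values $v=y(1+\frac{i}{10K})$, $0\le i\le K$, let $P(v)$ place $H$ at $v$ and $G$ at $10y$. Call an agent of $H$ *strong* for $(M,v)$ if moving her alone to $Z$ gives her cost below $Z-1.5y$. Form a set $E$ by choosing one strong agent for each mechanism that has one. Let $T(v)$ be $P(v)$ with $E$ moved to $Z$.

The pair $\{0,v\}$ shows that
$$\mathrm{OPT}(T(v))\le1+\sum_{i<j}1.1h_iy_i+9y|G|+KZ\le25hy/\Lambda.$$
Take $M$ with ratio at most $C$ on $T(v)$. At least $h/2$ agents remain at $v$, so $M$ has a facility within $50Cy/\Lambda<y/(20K)$ of $v$. Its other facility lies in $[-1,1]$. Lemma 1 has two consequences.

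- No agent is strong for $(M,v)$. Otherwise $E$ contains one, and $E$ gains in $T(v)$ by having its other members report $v$.
- On $P(v)$, $M$ has a facility at distance less than $y/(20K)$ from $v$, since $E$ could report $Z$.

By pigeonhole, the same $M$ occurs for two values $v<v'$. Select $M$. At the end of the round, we fix $H$ at $v'$.

For $j\le K$, we will show that $G$ has no option in $(1.25y,Z/2]$ at $P(v')$. The profiles $T(\cdot)$ of later rounds differ from $P(v')$ only on $G$, and they require a facility in this interval. Hence $M$ cannot be selected again.

**Step 2: A Common Switching Point.** For $0\le t\le h$, let $P_t$ place the first $t$ agents of $H$ at $v'$, the others at $v$, and $G$ at $10y$. The agents at $v'$ can report $v$, so $M(P_t)$ has a facility $g_t\in[0.85y,1.25y]$. Step 1 gives $g_0<g_h$.

Let $p_t$ be the least option of $G$ above $g_t$ at $P_t$, or $\infty$ if there is none. Since $g_t$ is a nearest option to $10y$, we have $p_t\ge20y-g_t>18y$. Put $\theta_t=(g_t+p_t)/2\ge10y$. If $G$ moves to a point of $(g_t,\theta_t)$, then $g_t$ is opened. If it moves beyond $\theta_t$, a facility at or beyond $p_t$ is opened.

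Suppose for contradiction that $p_h\le Z/2$. We show by downward induction that every $\theta_t$ equals $\theta:=\theta_h$. If $\theta_t\ne\theta_{t+1}=\theta$, move $G$ in both $P_t$ and $P_{t+1}$ to a point at most $Z$ lying strictly between these two values. The resulting profiles differ only in agent $t+1$ of $H$. In one, the facilities lie in $[-1,1]$ and beyond $18y$, so she pays at least $y-1$. By reporting her position in the other, she pays at most $y/4$. This violates strategyproofness.

Thus $p_t=2\theta-g_t\le Z/2+y$ for all $t$. Choose $t$ with $\Delta=g_{t+1}-g_t>0$, and call agent $t+1$ of $H$ the *pivot*.

**Step 3: The Pivot Alone Cannot Obtain $p_t$.** She is not strong for $(M,v')$. Her option set at $P(v')$ therefore misses $(1.5y,2Z-1.5y)$, and it contains $g_h\ge0.95y$. Moving her to $p_t$ in $P(v')$ thus leaves a facility in $[0.95y,1.5y]$.

Let $A$ be $P_t$ with the pivot moved to $p_t$. The agents of $H$ still at $v$, if any, can reach the preceding profile by reporting $v'$. Hence $M(A)$ consists of a facility $g\in[0.5y,1.6y]$ and one in $[-1,1]$. The pivot can obtain $g_{t+1}$ by reporting $v'$, so $g\ge g_{t+1}$.

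**Step 4: A Profitable Deviation.** In $A$, move $G$ to $w=\theta+\Delta/4\in(\theta,p_t)$. The pivot can now obtain $p_t$ by reporting $v$, so $p_t$ is opened. The other facility lies in $[-1,1]$, and each member of $G$ pays
$$p_t-w=\theta-g_t-\Delta/4.$$
By reporting $10y$, they restore $A$ and pay at most $w-g_{t+1}=\theta-g_t-3\Delta/4$. This contradicts Lemma 1. Thus $p_h>Z/2$, as required. □

## B Randomized Mechanisms: Additional Proofs and Details

For an eligible frame, (1), (E1) and (E3) imply
$$n\ge N^{20},\qquad ky\ge10\tau/N^2,\qquad 1\le\kappa_2\le\kappa_1\le n/10.\tag{2}$$
If the frame is active, then $v_j<1$, and hence $\nu(2R_jy)<\kappa_j$.

### B.1 Uniqueness of the Active Frame

**Lemma 6.** *Let $(q,y)$ be eligible. If an interval $[\alpha,\alpha+\lambda]$ with $\alpha\ge q-0.9y$ contains at least $0.8n$ reports, then $0<q-\alpha<2\lambda$ and $z-m\le3\lambda$.*

*Proof.* The interval contains $m$. If $\alpha>q-0.6y$, the report defining $z$ has overall rank at most $0.2n+\lceil n/4\rceil\le\lceil n/2\rceil$. Thus $z\le\max\{q,m\}$, and (E1) gives $z=q>m\ge\alpha$. If $\alpha\le q-0.6y$, then $z-m\le q-\alpha+3y/N$.

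In both cases $\alpha<q$ and $z-m\le1.5(q-\alpha)$. Condition (E2) with $t=(q-\alpha)/2$ gives $\lambda>(q-\alpha)/2$. □

*Proof of Lemma 5.* Suppose distinct frames $f=(q,y)$ and $f'=(q',y')$ are active, with $y'\le y$. Primes mark the quantities of $f'$. If $y'=y$, then (E1) puts two points of $L_y$ within $1.2y$ of $m$, which is impossible. So $y\ge By'$. Since $q\in L_{By'}$ and $q'\in L_{y'}\setminus L_{By'}$, we have $|q-q'|\ge N^{13}y'$.

The interval of radius $2R_1y'$ around $q'$ contains at least $0.9n$ reports. If its left end were at least $q-0.9y$, Lemma 6 would give $|q-q'|<10N^{12}y'$, which is too small. Therefore $q'<q-0.8y$, and all supporters of $f$ are farther than $0.2y$ from $q'$. Since $R_2y'\le0.1y$,
$$1>v_2'\ge\frac{0.1y}{R_2y'}\min\Big\{\frac{k}{\kappa_2'},1\Big\},\qquad\text{so}\qquad ky<10N\tau'.\tag{3}$$
With (2), this gives $\tau<N^3\tau'$. Consecutive thresholds have ratio $N^4$, so $\tau\le\tau'$.

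Let $c$ witness (E3) for $f$. If $c\le q'-0.7y'$, every supporter of $f'$ is at least $y'/10$ from $c$. Then (1) and (3) give the contradiction
$$\tau'\le\sum_\ell\min\{|x_\ell-c|,y'/10\}\le\Phi(c)+\frac{ky'}{10}\le\Big(1-\frac1{N^2}+\frac NB\Big)\tau'<\tau'.$$

If $c>q'-0.7y'$, put $\rho=10\Phi(c)/n\le10y'/N^2$. At most $n/10$ non-supporters of $f$ are farther than $\rho$ from $c$. Also $k\le n/10$, by (3) and (1). Apply Lemma 6 to $f'$ and $[c-\rho,c+\rho]$ to obtain $|c-q'|\le30\Phi(c)/n$. Since $y'\ge N^2\tau'/n\ge N^2\tau/n$, this contradicts (E3) for $f$. □

### B.2 Strategyproofness

*Proof of Proposition 1.* Suppose agent $i$, located at $x$, gains in the median branch by reporting $x'$. We show that she loses more in the Proportional branch. Primes now mark quantities after the misreport.

**Step 1: Only the Veto Can Be Manipulated.** If $x=m$, she already pays zero. If $x<m$, both facilities after the lie are at least $m'\ge m$. So $x>m\ge m'$, and the lie must yield an active frame with
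$$u:=(x-m)-|x-z'|>0.$$
Translate and rescale all lengths so that this frame has $q=0$ and $y=1$. Then
$$x>\frac{m+z'}2\ge-0.6,\qquad u\le z'-m'\le1.3.$$
In particular, she is a supporter when truthful. We claim that the frame is then eligible and that $|x-z|\le|x-z'|$.

The rank defining the candidate stays fixed if she remains a supporter, and it falls by zero or one if she leaves. In either case, her lie moves the selected order statistic weakly away from $x$. After projection, $|x-z|\le|x-z'|<x-m$, and so $z>m$.

For every $c$,
$$\Phi(c)\le\Phi'(c),\qquad \Phi(c)+k/10\ge\Phi'(c)+k'/10.$$
Hence $\tau\ge\tau'$, and (E1) and (E3) hold under truthful reporting. If an interval $[-2t,-t]$ violated (E2), it would contain $m$, giving $x>m/2\ge-t$. Its majority would exclude agent $i$ and survive her lie. Thus (E2) holds too, proving the claim.

Her truthful cost is at most $x-m-pu$, and her cost after lying is at least $x-m-p'u$. Let $\nu_0$ be $\nu$ with agent $i$ omitted. For $j=1,2$, define
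$$V_j=\kappa_j'R_j,\qquad t_j=\min\{t\ge R_j:\nu_0(t)<\kappa_j'\},\qquad \Delta_j=\big(x-\max\{|x'|,t_j\}\big)_+.$$
On $[R_j,\infty)$, her lie reduces $\min\{\nu(t),\kappa_j'\}$ by at most one, and only on an interval of length $\Delta_j$. Since $\kappa_j\ge\kappa_j'$, her gain is at most
$$u(p'-p)\le u\Big(\frac{\Delta_1}{V_1}+\frac{\Delta_2}{V_2}\Big).\tag{4}$$
Moreover, $v_j'<1$ and $\kappa_j'\ge1$ imply
$$t_j\le2R_j,\qquad\sum_{\ell\ne i}(|x_\ell|-t_j)_+\le V_j,\qquad|x'|\le2V_j.\tag{5}$$

Fix $j$ maximizing $\Delta_j/V_j$, and write $\Delta=\Delta_j>0$, $R=R_j$ and $V=V_j$. For an anchor at $a$, put
$$W=\sum_{\ell\ne i}|x_\ell-a|,\qquad U=\sum_{\ell\ne i,\ |x_\ell|\le t_j}|x_\ell-a|.$$

**Step 2: Many Anchors Have Small Total Weight.** Maximality of $\tau'$ in (1) gives $k'<10N^4\tau'$ or $n<N^6\tau'$. Either way, $k'\le N^6\tau'$.

Let $c$ witness (E3) after the lie. At most $10\tau'$ non-supporters are farther than $0.1$ from $c$, and the remaining non-supporters have total distance at most $\tau'$ from it. Bounding everyone else by (5) with index 1 gives
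$$\sum_{\ell\ne i}|x_\ell-c|\le\tau'+3R_1(k'+10\tau')+V_1=O(N^{18}\tau').$$
By Markov's inequality, all but $n/10$ of the other agents have $n|a-c|=O(N^{18}\tau')$ as anchors, and hence $W=O(N^{18}\tau')$.

At least $n/2$ reports are at most $m'<0.1$, and at most $10\tau'\le10n/N^2$ reports are below $-1.2$. Consequently, at least $n/3$ anchors other than $i$ satisfy
$$a\in[-1.2,0.1],\qquad U\le W=O(N^{18}\tau').\tag{6}$$

**Step 3: Nearby Partners Have Enough Weight.** Let $g=\lceil10\tau'/N^2\rceil\le\min\{k',n/10\}$. Let $\alpha$ and $\alpha+\lambda$ be the $g$-th smallest and $g$-th largest reports after the lie, so $\alpha+\lambda>-0.6$. If $\alpha<-0.9$, then $\lambda>0.3\ge u/5$. Otherwise Lemma 6 gives $\lambda\ge u/3$.

Remove agent $i$ and the fewer than $\kappa_j'$ other agents with $|x_\ell|>t_j$. At least $g-\kappa_j'-1\ge\tau'/N^2$ agents remain at or below $\alpha$, and at least as many remain at or above $\alpha+\lambda$. Pairing them shows, for every anchor, that
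$$U\ge\frac{\tau'u}{5N^2}.\tag{7}$$

**Step 4: The Penalty.** Fix an anchor satisfying (6). Put $r=x-a$ and $r'=|x'-a|$, so $r\ge\max\{\Delta,R/2\}$. Let $b\le r$ be her truthful expected cost under Proportional with this anchor. Each partner counted in $U$ leaves her at distance at least $\Delta$ from both facilities. Hence $b\ge\Delta U/(W+r)$.

Her loss from lying is exactly
$$\frac{r'\min\{r,|x-x'|\}+b(r-r')}{W+r'}.$$
Note that $x-x'\ge\Delta$. If $x'\ge a$, the numerator equals $(r-r')(r'+b)$, with $r-r'\ge\Delta$. If $x'<a$, it equals $r'(r-b)+br$. In both cases it is at least $r\Delta/2$ when $r'\ge r/2$, and at least $rb/2$ otherwise.

By (5), $W\le U+4V$ and $r'\le3V$. Since $r\ge R/2$ and $R\le V$, the loss is at least
$$\frac{\Delta\,rU}{2(W+r)(W+r')}=\Omega\Big(\frac{\Delta RU}{(U+V)^2}\Big)=\Omega\Big(\frac\Delta V\min\Big\{\frac{RU}V,\frac{RV}U\Big\}\Big).$$
By (7), $RU/V=U/\kappa_j'\ge N^2u/5$. For either $j$, we have $RV=N^{20}\tau'$, so (6) gives $RV/U=\Omega(N^2)=\Omega(N^2u)$.

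She thus loses $\Omega(N^2u\Delta/V)$ with a third of the anchors and gains with none. Proportional runs with probability $1/N$, so it contributes a loss of $\Omega(Nu\Delta/V)$. For large $N$, this exceeds the gain of at most $2u\Delta/V$ in (4). □

### B.3 Consistency

*Proof of Proposition 2.* Proportional contributes at most $4\,\mathrm{OPT}/N$, so it suffices to bound the median branch. Let $a\le b$ be the cluster medians and $D=b-a$. If $sD\le\mathrm{OPT}/N$, then $m$ alone costs at most $\mathrm{OPT}+sD$, and any prediction works.

Otherwise, choose $y_0$ so that some scale satisfies $y\le D\le1.01y$, and rescale to $y=1$. Then
$$\mathrm{OPT}\le2Ns\le2n/N^3.$$
At most $s+100\,\mathrm{OPT}\le n/10$ reports are farther than $0.01$ from $a$. In particular, $|m-a|\le0.01$.

**Step 1: Choosing the Threshold.** Take three consecutive points of $\frac1N\mathbb Z$ in $[b-3/N,b]$. Each such point $q$ lies in $L_1$ for a different offset $o$. For each choice, $a\in[q-1.01,q-0.99]$, the whole right cluster consists of supporters, and $s\le k\le n/10$.

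Let $c$ minimize $\sum_\ell\min\{|x_\ell-c|,0.1\}$ over $[a-0.05,a+0.05]$, and call the minimum $\Psi$. On this interval the sum equals $\Phi+k/10$. Outside it, $\Phi\ge0.036n>\mathrm{OPT}\ge\Phi(a)$. So for all three offsets, $c$ minimizes $\Phi$ globally and $\Phi(c)+k/10=\Psi$. Moreover,
$$s/10\le\Psi\le\mathrm{OPT}+s/10\le3Ns\le n/N^2.$$
Choose $\tau_0$ so that some threshold $\tau$ lies in $[\Psi/(1+N^{-2}),\Psi]$. It is the threshold in (1) for all three offsets, and
$$\tau\ge s/11\ge N^{18},\qquad\Phi(c)\le\Big(1-\frac1{30N}\Big)\Psi\le(1-N^{-2})\tau.$$

**Step 2: Choosing the Offset.** At any scale $y'$, the grids of distinct offsets are at least $y'/N$ apart. Hence at most one of the three offsets has $q\in L_B$.

Let $y^*$ be the least scale that is at least $N^2\tau/n$. Since $100\Phi(c)/n\le100y^*/N^2$, at most one offset has $L_{y^*}$ within $100\Phi(c)/n$ of $c$.

Choose an offset with neither defect. Then $(q,1)$ is a frame, and nesting of the grids gives (E3). Conditions (E1) and (E2) follow from $\tau\ge N^{18}$ and the concentration around $a$. The frame is eligible.

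**Step 3: Bounding the Cost.** By Lemma 2, $m$ serves the left cluster within a factor $1+O(1/N)$ of its optimum.

Since $k\le n/10$, the candidate $z$ is the projected median of the supporters. It therefore minimizes their total distance over $[q,q+3/N]$, which contains $b$. Each supporter outside the right cluster pays at least $0.39$ in the optimum, so there are at most $3\,\mathrm{OPT}$ of them. Serving the right cluster at $z$ instead of $b$ thus adds at most $9\,\mathrm{OPT}/N$.

Serving it at $m$ instead of $b$ adds at most $2s$. The probability that $z$ is not opened is at most
$$v_1+v_2\le\sum_{j=1}^2\frac{\sum_\ell(|x_\ell-q|-R_j)_+}{\kappa_jR_j}\le\frac{2\,\mathrm{OPT}}{N\tau}\le\frac{22\,\mathrm{OPT}}{Ns}.$$
This event adds at most $44\,\mathrm{OPT}/N$ in expectation. The total cost is at most $(1+O(1/N))\mathrm{OPT}$. □
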